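# The Infinite-Depth Limit of Wide Bayesian ReLU Networks: Rate Functions and Feature Learning in the Ordered Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the large-deviation rate function $I_L$ of a wide Gaussian ReLU network as its depth $L$ tends to infinity. The output is scalar, the input set is finite, the weights have variance $s/\text{fan-in}$, and the biases have variance one. In the ordered phase $s<2$, which includes LeCun scaling, we prove that $I_L-cL$ $\Gamma$-converges, for an explicit $c$. This gives an infinite-depth learning objective without skip connections or shaped activations. Its sublevel sets, and those at finite depth, satisfy a metric entropy bound independent of depth and input dimension. Consequently, minimum-rate interpolation of noiseless labels learns any ReLU teacher at every sufficiently large depth, including infinite depth. The sample size is polynomial in the dimension, the inverse accuracy and a product of the teacher's layer norms. For $s\ge2$ and a fixed set of equal-norm inputs, we prove the opposite: at large depth the predictor memorizes the training set and becomes constant off it.

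## 1 Introduction

A wide Bayesian network whose likelihood is tempered by its width does not reduce to kernel regression. Papagiannouli, Trevisan and Zito [1] showed that its posterior concentrates on minimizers of the loss plus a large-deviation rate function, and that this minimization selects a kernel for each hidden layer. They proposed the rate function as a measure of complexity. Its link with generalization remained heuristic, and they computed its dependence on depth only for a linear activation and one input.

In a deep network, the correlations of the Gaussian-process (NNGP) kernel degenerate. This suggests a test of their proposal: *does kernel selection have an infinite-depth limit, and does the resulting predictor generalize?*

We answer both questions for ReLU networks with scalar output and unit-variance biases. We work on finite input sets and send the width to infinity first. When the weight variance is below the critical value, all non-constant functions pay the same price $cL$ for crossing the network. This leading term cannot distinguish one interpolant from another, so prediction is decided by the next term, which is of order one. We show that this term converges and that it controls capacity.

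*Contributions.* Below the critical variance, we (i) construct the infinite-depth rate function as a $\Gamma$-limit, (ii) bound the entropy of sublevel sets uniformly in depth and dimension, and (iii) deduce a depth-independent sample bound for interpolation of noiseless labels. We then (iv) show that generalization fails at large depth at and above the critical variance, for a fixed set of equal-norm inputs.

*Organization.* Section 2 defines the model. Section 3 discusses earlier work. Section 4 states the results, and Section 5 gives examples. The appendices contain the proofs.

## 2 A variational perspective on depth

Fix $s>0$ and a finite set $\mathcal X\subset\{x\in\mathbb R^d:|x|^2\le d\}$ of training and test inputs. With $\sigma(z)=\max(z,0)$, let

$$h^{(1)}(x)=W^{(1)}x+b^{(1)},\qquad h^{(\ell+1)}(x)=W^{(\ell+1)}\sigma(h^{(\ell)}(x))+b^{(\ell+1)},\quad 1\le\ell\le L.$$

The $L$ hidden layers have width $n$, and the output is scalar. All parameters are independent centered Gaussians. Weights have variance $s/\text{fan-in}$ and biases have variance $1$. The prior of [1] is $s=1$.

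The vector $H_n=n^{-1/2}h^{(L+1)}|_{\mathcal X}$ satisfies a large-deviation principle with speed $n$ and good rate function

$$I_L(h)=\inf_{\kappa^1,\dots,\kappa^L}\Big\{\sum_{\ell=1}^LJ(\kappa^\ell\mid\kappa^{\ell-1})+\tfrac12\|h\|_{\kappa^L}^2\Big\};\tag{2.1}$$

see [2, Theorem 1], and also [3, 4]. Here $\kappa^0(x,x')=1+s\langle x,x'\rangle/d$, and $\|\cdot\|_\kappa$ is the RKHS norm. The function $J(\cdot\mid\kappa)$ is the Legendre transform of the log-moment generating function of $\mathbf 1\mathbf 1^\top+s\,\sigma(Z)\sigma(Z)^\top$, with $Z\sim\mathcal N(0,\kappa)$. All our results concern the function (2.1).

Given data $(x_i,y_i)_{i\le m}$ and an inverse temperature $\beta$, a *MAP predictor* is a minimizer of

$$\frac\beta2\sum_{i=1}^m(h(x_i)-y_i)^2+I_L(h).\tag{2.2}$$

As in [1], the $n$-tempered posterior of $H_n$ concentrates on these minimizers. For $\beta=\infty$, a MAP predictor minimizes $I_L$ among interpolants.

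A *teacher* is a finite network $f=V_{k+1}\circ\sigma\circ\cdots\circ\sigma\circ V_1$ with affine maps $V_j$. Its *size* is

$$B=d\prod_{j=1}^{k+1}(2+\|V_j\|),$$

where $\|V_j\|$ is the Frobenius norm of the weights and biases together. Every function on $\mathcal X$ is the restriction of a teacher. We write $\operatorname{osc}h=\max h-\min h$, and $\operatorname{Lip}h$ for the Lipschitz constant in the metric $|x-x'|/\sqrt d$. Unless stated otherwise, $C$ denotes a positive constant depending only on $s$.

## 3 Learning-theoretic context and related work

*Capacity at infinite width.* Variational descriptions by adaptive kernels appear in [5, 6, 7]. The closest generalization result is that of Vaintrob and Hänni [8], for bounded activations and Boolean inputs at fixed depth. They separate active from lazy directions and compress the network to polynomial width, with an exponent that grows with depth. We use a related separation, but our exponent does not depend on depth.

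*Infinite depth.* The ordered and chaotic phases were identified in [9], and the critical decay of ReLU correlations was studied in [10]. Xiao, Pennington and Schoenholz [11] observed that fixed-kernel predictors can remain informative in the ordered phase. Bayesian infinite-depth limits are known for linear and shaped activations [12]. We know of no earlier construction of the limit below.

*Weight decay and bottlenecks.* Jacot [13] studied the expansion in depth of the minimal squared weight norm. He found a rank term, a first correction bounding the Jacobian, and a bottleneck structure. Our renormalized rate is a Bayesian counterpart of his first correction. Golowich, Rakhlin and Shamir [14] obtained depth-independent capacity bounds by locating a nearly rank-one layer, and we borrow this idea. Their bounds do not apply directly, since our weight matrices have Frobenius norms diverging with the width.

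*Methods.* The convergence proof follows an idea from weak KAM theory [15]: a long minimizing path passes near states where it can wait almost for free. The entropy proof uses an increment argument in the style of [16], Talagrand's transport inequality [17], and Maurey's sampling method.

## 4 Gaussian Processes and Gaussian Neural Networks at Infinite Depth

**GP case – fixed kernels.** For $s<2$, each NNGP layer multiplies squared feature distances by at most $s/2$. The NNGP rate of $h$ is therefore at least $(2/s)^L(\operatorname{osc}h)^2/(8s)$, which is exponential in depth.

**Ordered phase – kernel selection.** For $0<s<2$, let $t_*>1$ be the unique solution of $st_*^3=1+t_*$, and set

$$\lambda=\frac{1-t_*^{-2}}{2s},\qquad c=\lambda-\log\frac{1+t_*}2,\qquad \bar I_L=I_L-cL.$$

The function $t\mapsto(1-t^{-2})/(2s)-\log\frac{1+t}2$ vanishes at $1$ and increases up to $t_*$, so $c>0$.

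**Proposition 4.1 (Uniform bounds).** *Let $s<2$. For all $L\ge1$ and all $h$,*
$$\bar I_L(h)\ge2\lambda\log\operatorname{Lip}h-C.$$
*If $f$ is a teacher of size $B$ and $L\ge C\log B$, then $\bar I_L(f|_{\mathcal X})\le C\log B$.*

*Prior rate at infinite depth.* Our first main result is that the remainder converges.

**Theorem 4.2 (Infinite-depth rate function).** *Let $s<2$. There is a lower semicontinuous function $\bar I_\infty:\mathbb R^{\mathcal X}\to[-\infty,\infty)$, finite exactly on non-constant functions, with the following properties.*

1. *If $h_L\to h$, then $\liminf_L\bar I_L(h_L)\ge\bar I_\infty(h)$.*
2. *For every $h$ there are $h_L\to h$ with $\bar I_L(h_L)\to\bar I_\infty(h)$.*
3. *If $h$ is injective on $S\subset\mathcal X$ and $|S|\ge2$, these $h_L$ can be chosen equal to $h$ on $S$.*

*In particular, $I_L(h)=cL+\bar I_\infty(h)+o(1)$ for every non-constant injective $h$. Proposition 4.1 also holds for $L=\infty$.*

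*MAP prediction.* For $L=\beta=\infty$, a MAP predictor is an interpolant minimizing $\bar I_\infty$. One exists, by semicontinuity and Proposition 4.1.

**Corollary 4.3 (Limits of predictors).** *Let $s<2$. Fix $m\ge2$ distinct training inputs with distinct labels, and let $\beta_L/L\to\infty$. Every sequence of depth-$L$ MAP predictors is bounded, and all its limit points are infinite-depth MAP predictors.*

Some growth of $\beta$ is needed here, since otherwise the data cannot pay the price $cL$.

*Capacity.* For a list of inputs $x_1,\dots,x_N$ enumerating $\mathcal X$, possibly with repetitions, put $\|h\|_N^2=N^{-1}\sum_ih(x_i)^2$.

**Theorem 4.4 (Entropy independent of depth and dimension).** *Let $s<2$, $1\le L\le\infty$, $r\ge0$ and $0<\eta\le1/2$. Modulo additive constants, $\{h:\bar I_L(h)\le r\}$ is covered by at most*
$$\exp\big((e^r/\eta)^C\log(2N)\big)$$
*balls of radius $\eta$ in $\|\cdot\|_N$.*

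**Theorem 4.5 (Learning at every large depth).** *Let $s<2$ and $0<\varepsilon\le1/2$, and let $f$ be a teacher of size $B$. Draw $x_1,\dots,x_{2m}$ independently from any distribution on $\{|x|^2\le d\}$, and train on $(x_i,f(x_i))_{i\le m}$. Suppose that*
$$m\ge(B/\varepsilon)^C,\qquad C\log B\le L\le\infty,\qquad \frac{CL}{\varepsilon m}\le\beta\le\infty.$$
*With probability at least $1-\varepsilon$, every MAP predictor $h$ on $\mathcal X=\{x_1,\dots,x_{2m}\}$ satisfies*
$$\frac1m\sum_{i=m+1}^{2m}(h(x_i)-f(x_i))^2\le\varepsilon.$$

**Critical and supercritical phases – memorization.** The restriction $s<2$ is sharp.

**Theorem 4.6 (No generalization for $s\ge2$).** *Let $s\ge2$. Fix a finite set $\mathcal X\subset\{|x|^2=d\}$ and labels on a nonempty subset $S$. Let $h_L$ be MAP predictors with $\inf_L\beta_L>0$. Then $h_L$ converges to the labels on $S$, and*
$$h_L(x)-h_L(x')\to0\qquad\text{for all }x,x'\in\mathcal X\setminus S.$$

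For a non-atomic distribution on the sphere and any fixed $m$, the test error is thus asymptotically at least the empirical variance of the test labels. Hence the conclusion of Theorem 4.5 holds if and only if $s<2$.

## 5 Examples

**01: LeCun scaling.** For $s=1$, we have $t_*\approx1.3247$, $\lambda\approx0.2151$ and $c\approx0.0646$. Theorem 4.5 covers the exact objective of [1], where $\beta=1$, once also $m\ge CL/\varepsilon$.

**02: The limit is not a kernel method.** Each parity on $\{\pm1\}^d$ is a zigzag function of a sum of coordinates, so it has a teacher of size $O(d^3)$. For $s<2$, the infinite-depth predictor therefore learns every parity from polynomially many uniform samples. A fixed-kernel predictor lies in a space of dimension at most $m$ chosen without the labels. By Parseval's identity, its squared error averaged over parities is at least $1-m2^{-d}$. This is the standard dimension argument [18].

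**03: The exponential in Theorem 4.4 is necessary.** On the inputs $\sqrt d\,e_1,\dots,\sqrt d\,e_d$, every sign pattern has a linear teacher of size $3d$. At large depth, the sublevel set with $r=C\log(3d)$ therefore has entropy at least of order $d$ at a fixed small radius. No bound polynomial in $r$ and $\log N$ can hold uniformly in depth and dimension.

## 6 Conclusion

In the ordered phase, the rate function of a plain ReLU network has a renormalized infinite-depth limit, and this limit learns targets that no fixed kernel learns efficiently. We have not optimized the exponents. Uniqueness of the limiting predictor, generalization of the MAP predictor under label noise, and the width needed at a given depth are not addressed.

## References

[1] K. Papagiannouli, D. Trevisan, G. P. Zito. Beyond NNGP: large deviations and feature learning in Bayesian neural networks. arXiv:2602.22925.

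[2] Q. Vogel. Large deviations of Gaussian neural networks with ReLU activation. arXiv:2405.16958.

[3] C. Macci, B. Pacchiarotti, G. L. Torrisi. Large and moderate deviations for Gaussian neural networks. Preprint, 2024.

[4] C. Macci, B. Pacchiarotti, K. Papagiannouli, G. L. Torrisi, D. Trevisan. Functional large deviations for wide deep neural networks with Gaussian initialization and Lipschitz activations. arXiv:2601.18276.

[5] A. Yang et al. A theory of representation learning gives a deep generalisation of kernel methods. ICML, 2023.

[6] K. Fischer et al. Critical feature learning in deep neural networks. arXiv:2405.10761.

[7] A. van Meegen, H. Sompolinsky. Coding schemes in neural networks learning classification tasks. arXiv:2406.16689.

[8] D. Vaintrob, K. Hänni. Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735.

[9] B. Poole et al. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016. S. Schoenholz et al. Deep information propagation. ICLR, 2017.

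[10] S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.

[11] L. Xiao, J. Pennington, S. Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML, 2020.

[12] B. Hanin, A. Zlokapa, arXiv:2212.14457 and arXiv:2405.16630. B. Hanin, T. Jiang, arXiv:2605.30860.

[13] A. Jacot. Bottleneck structure in learned features: low-dimension vs regularity tradeoff. arXiv:2305.19008.

[14] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.

[15] A. Fathi. Sur la convergence du semi-groupe de Lax–Oleinik. C. R. Acad. Sci. Paris, 1998.

[16] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[17] M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.

[18] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.

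## A A short guide to layer calculus

**Layers.** Let $E$ be a finite-dimensional Euclidean space with standard Gaussian measure $\gamma$. A *layer* is a pair $(\rho,\nu)$, consisting of a probability measure and a finite measure on $E$, with finite cost

$$\mathcal C=\operatorname{KL}(\rho\|\gamma)+\tfrac12\int|w|^2d\nu.$$

The measure $\nu$ represents outlier neurons, such as those observed in [7]. We write $\mu=\rho+\nu$ and
$$\Phi_\mu(u)=\big(1,\sqrt s\,\sigma(\langle\cdot,u\rangle)\big)\in\mathbb R\oplus L^2(\mu).$$

A layer *restricts* to a subspace by orthogonal projection, which does not increase its cost. It *extends* to a larger space as $(\rho\otimes\gamma,\nu\otimes\delta_0)$, at equal cost. Neither operation changes inner products between images of vectors in the smaller space. We use extensions freely to apply layers to additional vectors.

A *feature network* consists of $u_0(x)=(1,\sqrt{s/d}\,x)$, features $u_\ell=\Phi_{\mu_\ell}(u_{\ell-1})$, and a readout vector $a$. Each $\mu_\ell$ is a layer on a space containing $u_{\ell-1}(\mathcal X)$. The output is $\langle a,u_L(\cdot)\rangle$ and the cost is $\sum_\ell\mathcal C_\ell+\frac12|a|^2$.

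For continuous, positively $2$-homogeneous $F$,

$$\sup_{(\rho,\nu)}\Big\{\int F\,d\mu-\mathcal C\Big\}=\log\int e^Fd\gamma.\tag{A.1}$$

If $F\le|w|^2/2$, this is the Gibbs variational principle. Otherwise both sides are infinite. Taking $F=|w|^2/4$ gives

$$\int|w|^2d\mu\le4\mathcal C+2\dim E.\tag{A.2}$$

**Lemma A.1 (Representation).** *$I_L(h)$ is the minimum cost of a feature network with output $h$.*

*Proof.* Consider layers $(\rho_k,\nu_k)$ of bounded cost on $E=\mathbb R^{\mathcal X}$. Write $\bar\mu$ for the image of $|w|^2\mu(dw)$ on the unit sphere. By (A.2), along a subsequence $\rho_k\to\rho$ and $\bar\mu_k$ converges weakly. The latter limit dominates $\bar\rho$. Let $\nu$ be the difference. Then $\int F_k\,d\mu_k\to\int F\,d\mu$ whenever continuous $2$-homogeneous $F_k$ converge to $F$ uniformly on the sphere.

For $0<\tau<1$,

$$\operatorname{KL}(\rho\|\gamma)+\frac{1-\tau}2\int|w|^2d\nu=\operatorname{KL}\big(\rho\|\mathcal N(0,I/\tau)\big)+\frac{1-\tau}2\int|w|^2d\mu+\frac{\dim E}2\log\tau.$$

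The right side is lower semicontinuous along the sequence. Letting $\tau\downarrow0$ shows that the cost is too.

Let $\tilde J(\kappa'\mid\kappa)$ be the least cost of a layer mapping the columns of $\sqrt\kappa$ to vectors with Gram matrix $\kappa'$. By the above, it is attained when finite and is jointly lower semicontinuous. It is convex in $\kappa'$, and (A.1) identifies its Legendre transform. Thus $\tilde J=J$ by Fenchel–Moreau duality. Finally, bounded cost bounds all kernels by (A.2), and $\|h\|_\kappa^2$ is lower semicontinuous in $\kappa$. Hence (2.1) is attained. ∎

**Gains.** A *chord* is a pair $u\ne u'$. Its *gain* is $G=|\Phi_\mu(u)-\Phi_\mu(u')|^2/|u-u'|^2$.

**Lemma A.2 (Gain inequality).** *Let two chords at angle $\theta$ have gains $G,G'$. For $t>1$,*

$$\frac{1-t^{-2}}{2s}\,\frac{G+G'}2\le\mathcal C+\log\frac{1+\big(t^{-2}+\frac14(1-t^{-2})^2\sin^2\theta\big)^{-1/2}}2.$$

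*Proof.* For a chord with unit direction $e$, put $\phi(w)=(\sigma(\langle w,u\rangle)-\sigma(\langle w,u'\rangle))/|u-u'|$. Then $G=s\int\phi^2d\mu$, and

$$|\phi(w)|+|\phi(-w)|=|\langle w,e\rangle|.\tag{A.3}$$

Define $\phi',e'$ likewise for the second chord. Let
$$F=\tfrac14(1-t^{-2})(\phi^2+\phi'^2),\qquad Q=\tfrac14(1-t^{-2})(\langle w,e\rangle^2+\langle w,e'\rangle^2).$$
Since $F\ge0$ and $F(w)+F(-w)\le Q(w)$, we have $e^{F(w)}+e^{F(-w)}\le1+e^{Q(w)}$. Integrate, using that $ee^\top+e'e'^\top$ has eigenvalues $1\pm\cos\theta$, and apply (A.1). ∎

For $s<2$, taking $t=t_*$ and using $1+z\le e^z$ gives

$$\sqrt{GG'}\le A^2e^{-\sin^2\theta/C},\qquad A:=e^{(\mathcal C-c)/(2\lambda)}\ge e^{-1/2}.\tag{A.4}$$

In particular, $\Phi_\mu$ is $A$-Lipschitz.

**Anchors.** Fix a feature network and $S\subset\mathcal X$. Let $\Pi_\ell$ be the projection onto $E_\ell^S=\operatorname{span}u_\ell(S)$. Let $\mathcal C_\ell(S)$ be the cost of $\mu_\ell$ restricted to $E^S_{\ell-1}$. It is nondecreasing in $S$.

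The *state* of a vector $u$ at layer $\ell$ is $(\Pi_\ell u,|u-\Pi_\ell u|)\in E_\ell^S\oplus\mathbb R$, a $1$-Lipschitz function of $u$. Write $z_\ell(x)$ for the state of $u_\ell(x)$. Restrict $\mu_\ell$ to $E_{\ell-1}^S$ and extend it to $E_{\ell-1}^S\oplus\mathbb R$, obtaining $\mu_\ell^S$. The space $E_\ell^S$ embeds isometrically in $\mathbb R\oplus L^2(\mu_\ell^S)$, so we may define $T_\ell(z)$ as the state of $\Phi_{\mu_\ell^S}(z)$.

**Lemma A.3 (Propagation from anchors).** *With $\delta_\ell=\mathcal C_\ell(S\cup\{x\})-\mathcal C_\ell(S)$,*

$$|z_\ell(x)-T_\ell(z_{\ell-1}(x))|\le\sqrt{2s\delta_\ell}\,\operatorname{dist}(u_{\ell-1}(x),E_{\ell-1}^S).$$

*Proof.* The claim is immediate if the distance is zero. Otherwise restrict $\mu_\ell$ to $E_{\ell-1}^{S\cup\{x\}}$ and write $w=(w_S,w')$. By the chain rule, $\delta_\ell$ is the conditional relative entropy of $w'$ under $\rho$, plus $\frac12\int w'^2d\nu$.

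Apply Talagrand's inequality $W_2^2(\cdot,\gamma)\le2\operatorname{KL}(\cdot\|\gamma)$ conditionally on $w_S$. Under $\rho$, it couples $w'$ with a standard Gaussian $g$ independent of $w_S$. Under $\nu$, put $g=0$. The total integral of $(w'-g)^2$ is at most $2\delta_\ell$. Compare the two feature vectors in $L^2$ of this coupling, using that $\sigma$ and the state map are $1$-Lipschitz. ∎

**Channels.** Let $\bar u\ne0$, let $P$ be an orthogonal projection of rank $j\in\{1,2\}$, and let $1\le t\le C$. The associated *channel layer* has $\nu=0$ and

$$\rho(dw)\propto\exp\Big(\tfrac12(1-t^{-2})|Pw|^2\mathbf 1_H(w)\Big)\gamma(dw),\qquad H=\{w:\langle w,\bar u\rangle>0\}.$$

Put
$$p=\frac{t^j}{1+t^j},\qquad G=spt^2,\qquad \Gamma=I+(t^2-1)P.$$
Then $\rho\le2p\,\mathcal N(0,\Gamma)$, with equality on $H$. The symmetry $w\mapsto-w$ gives

$$\int_Hww^\top d\rho=p\Gamma,\qquad\mathcal C=\frac j2p(t^2-1)-\log\frac{1+t^j}2.\tag{A.5}$$

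By (A.3), every chord has gain at most $G$.

For a configuration $u:\mathcal X\to E$, let $\mathrm w(u)=\mathbb E\max_{x,x'}\langle g,u(x)-u(x')\rangle$, with $g\sim\gamma$. By the Sudakov–Fernique inequality, an $A$-Lipschitz map multiplies $\mathrm w$ by at most $A$. Write $\|f\|_u$ for the least norm of a vector $a$ with $f=\langle a,u(\cdot)\rangle$, and call the minimizer the *representer* of $f$.

**Lemma A.4 (Exact transmission).** *Suppose $P$ fixes the representer of $f$, $\bar u=u(x_0)$ for some $x_0$, and $\omega=\mathrm w(u)/|\bar u|\le1/C$. Then*
$$\|f\|^2_{\Phi_\mu(u)}\le(1+C\omega)\|f\|_u^2/G.$$

*Proof.* Let $\mathcal E=\{w:\langle w,u(x)\rangle>0\text{ for all }x\}$ and $\Sigma=\int_{\mathcal E}ww^\top d\rho$. We claim that $\Sigma\succeq(1-C\omega)p\Gamma$.

Put $\tilde u=\Gamma^{1/2}u$ and $e=\tilde u(x_0)/|\tilde u(x_0)|$. Decompose a standard Gaussian as $g=ze+g^\perp$, and set
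$$\Xi=\max_x|\langle g^\perp,\tilde u(x)\rangle|/|\tilde u(x_0)|.$$
Then $\mathbb E\Xi\le C\omega$. Since $\operatorname{diam}u\le C\mathrm w(u)$, the Gaussian Poincaré inequality gives $\mathbb E\Xi^2\le C\omega^2$. Also $\langle e,\tilde u(x)\rangle\ge|\tilde u(x_0)|/2$, so all $\langle g,\tilde u(x)\rangle$ have the same sign when $|z|>2\Xi$. For any unit vector $y$, integrating first in $z$ gives

$$\mathbb E\big[\langle g,y\rangle^2\mathbf 1_{|z|\le2\Xi}\big]\le C\,\mathbb E\big[\Xi(1+\langle g^\perp,y\rangle^2)\big]\le C\omega.$$

Since $\Sigma=p\int_{\mathcal E\cup-\mathcal E}ww^\top d\mathcal N(0,\Gamma)$, the claim follows.

If $a$ is the representer of $f$, the function $s^{-1/2}\mathbf 1_{\mathcal E}(w)\langle w,\Sigma^{-1}a\rangle$ represents $f$ in the new features. Its squared norm is $a^\top\Sigma^{-1}a/s\le(1+C\omega)|a|^2/G$. ∎

**Ramps.** Let $s<2$ and $j=1$. Near $G=1$, the cost (A.5) is a smooth function of $\log G$, equal to $c$ at $G=1$. A *contracting* or *expanding ramp* consists of $L'$ such layers with

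$$\alpha_i:=\sqrt{G_1\cdots G_i}=\Big(1+\frac{\min(i,L'-i)}{i_0}\Big)^{\mp2},\qquad i_0\ge C.$$

Here $\sum_i\log G_i=0$ and $\sum_i(\log G_i)^2\le C/i_0$. Hence, for every $L'\ge0$,

$$\text{a ramp costs at most }cL'+C/i_0.\tag{A.6}$$

## B Proofs for the ordered phase

Throughout this appendix, $s<2$ and $M_\ell=A_1\cdots A_\ell$. By (A.4), $\operatorname{diam}u_\ell\le2\sqrt s\,M_\ell$, and the part of a network after layer $\ell$ is $(|a|M_L/M_\ell)$-Lipschitz.

### B.1 Proof of Proposition 4.1

For an optimal network, $\operatorname{Lip}h\le\sqrt s\,|a|M_L$ and $\bar I_L(h)=2\lambda\log M_L+\frac12|a|^2$. The lower bound follows because $\frac12|a|^2-2\lambda\log|a|\ge-C$.

For the upper bound we build a network in four stages.

*Simulation.* Suppose a linear map of norm at most $K$ sends $u_j(x)$ to the teacher's $j$-th activation vector, augmented by $1$. Initially we may take $K=C\sqrt d$. The teacher's next preactivations are then $\langle w_i,u_j(x)\rangle$, with $\sum_i|w_i|^2\le K^2\|V_{j+1}\|^2$. Put $K'=K(2+\|V_{j+1}\|)$ and use $\rho=\gamma$, $\nu=\sum_i\delta_{w_i/K'}$. This layer costs at most $1/2$. Evaluation at its atoms recovers the next activation vector by a map of norm at most $CK'$. Since $k\le\log_2B$, we obtain $\|f\|_{u_k}\le B^C$ and $\mathrm w(u_k)\le B^C$.

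*Contraction.* The layer $(\gamma,0)$ is free and multiplies $\mathrm w$ by at most $\sqrt{s/2}$. It multiplies $\|f\|$ by at most $2/\sqrt s$, since $\int\langle w,a\rangle\sigma(\langle w,u\rangle)d\gamma=\langle a,u\rangle/2$. After $O(\log B)$ such layers, $\mathrm w$ is below the threshold of Lemma A.4, and still $\|f\|\le B^C$.

*Transmission.* Apply a contracting ramp with constant $i_0$, taking $P$ along the current representer of $f$. Features have norm at least one, so the quantities $\omega$ of Lemma A.4 have sum at most $C\sum_i\alpha_i\le C$. Thus $\|f\|$ grows by a bounded factor, whatever the length of the ramp.

*Amplification.* Let $e$ be the direction of the representer and $K=\sqrt{8/s}$. The layer $(\gamma,\delta_{Ke}+\delta_{-Ke})$ costs $8/s$ and at least halves $\|f\|$, because $z=\sigma(z)-\sigma(-z)$. After $O(\log B)$ such layers, $\|f\|\le1$.

Choose the length of the ramp to make the total depth $L$, and use (A.6). ∎

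### B.2 Collapse onto a line

For a network with non-constant output $h$, let $x_+$ and $x_-$ maximize and minimize $h$. Let $\mathcal L_\ell$ be the line through $u_\ell(x_\pm)$, and set

$$v_\ell=u_\ell(x_+)-u_\ell(x_-),\qquad \zeta_\ell(x)=\frac{\operatorname{dist}(u_\ell(x),\mathcal L_\ell)}{M_\ell},\qquad \xi_\ell=\mathcal C_\ell-c-\lambda\log\frac{|v_\ell|^2}{|v_{\ell-1}|^2}.$$

The *slack* $\xi_\ell$ is nonnegative by (A.4).

**Lemma B.1.** *Suppose the cost is at most $cL+r$. Put $M=e^{r/(2\lambda)}$, and assume $\operatorname{osc}h\ge\varepsilon M$, with $0<\varepsilon\le1/2$. Then $|a|M_L\le CM$ and, with $\Lambda=\log(1/\varepsilon)$,*

$$\sum_\ell\xi_\ell+\tfrac12|a|^2-2\lambda\log|a|\le C\Lambda,\qquad \max_x\sum_{\ell<L}\zeta_\ell(x)^2\le C\Lambda.$$

*Proof.* We have $|a|M_L\le M|a|e^{-|a|^2/(4\lambda)}\le CM$. The slack bound follows by telescoping, using $|a||v_L|\ge\varepsilon M$ and $|v_0|\le2\sqrt s$.

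Given $x$, choose $\bar x\in\{x_+,x_-\}$ with $|h(x)-h(\bar x)|\ge\varepsilon M/2$. Let $\theta_\ell$ be the angle between $u_\ell(x)-u_\ell(\bar x)$ and $v_\ell$. Multiplying (A.4) over the layers gives
$$\tfrac12\varepsilon^2M^2\le4s|a|^2M_L^2\exp\Big(-\sum_{\ell<L}\sin^2\theta_\ell/C\Big).$$
Finally, $\zeta_\ell(x)\le2\sqrt s\sin\theta_\ell$. ∎

### B.3 Existence of the limit

In this subsection, constants may also depend on $\mathcal X$ and $h$.

We first describe layers of small slack. Let $u_\pm$ be distinct features of a hidden layer, and let $v=u_+-u_-$. Let $u^\circ=(1-\tau)u_-+\tau u_+$ be the point of their line nearest the origin, and put $R=|u^\circ|$. The bias coordinate gives $R\ge1$. Write $R'$ for the corresponding distance after the next layer, and define

$$\phi^\circ(w)=(1-\tau)\sigma(\langle w,u_-\rangle)+\tau\sigma(\langle w,u_+\rangle).$$

For any real $\tau$, with $u^\circ$ the corresponding combination,

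$$|\phi^\circ(w)|\le|\langle w,u^\circ\rangle|+[\tau(1-\tau)]_+|\langle w,v\rangle|.\tag{B.1}$$

For $\tau\in[0,1]$ this is subadditivity of $\sigma$, and otherwise it follows by inspecting signs. Hidden features are nonnegative, so at the nearest point $R^2-\tau(1-\tau)|v|^2=\langle u_-,u_+\rangle\ge0$. Therefore $|\phi^\circ|\le2R|w|$ on the plane of $u_\pm$. By (A.2),

$$R'^2\le1+s\int(\phi^\circ)^2d\mu\le C(1+\mathcal C)R^2.\tag{B.2}$$

**Lemma B.2 (Layers of small slack).** *Along any sequence of such pairs and layers with slack tending to zero, the gain $G$ of the pair tends to one. Moreover:*

1. *if $|u_-|/|v|$ is bounded, then $R/|v|\to0$;*
2. *if $|u_-|/|v|\to\infty$, then $R'^2=1+(t_*^{-2}+o(1))R^2$.*

*Proof.* Restrict the layer to the plane of $u_\pm$, which can only lower the slack. Use orthonormal coordinates $w=(z,z')$ along $v$ and $u^\circ$. Let $\phi$ be as in Lemma A.2, and put $F=s\lambda\phi^2$ and $Z=\int e^Fd\gamma$. The slack equals

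$$\operatorname{KL}(\rho\|e^F\gamma/Z)+\int\big(\tfrac12|w|^2-F\big)d\nu+\log\frac{1+t_*}{2Z}+\lambda(G-1-\log G).\tag{B.3}$$

All four terms are nonnegative, so all tend to zero. In particular, $G\to1$.

If assertion 1 fails, a subsequence of $u_\pm/|v|$ converges to two linearly independent vectors. For the limiting pair, $\phi(w)\phi(-w)\ne0$ on an open set. The pointwise inequality in Lemma A.2 is strict there, so $\lim Z<(1+t_*)/2$. This contradicts (B.3).

For assertion 2, pass to a subsequence with $u_-/|u_-|\to\bar u$, and let $H=\{\langle w,\bar u\rangle>0\}$. Almost everywhere, $\phi\to z\mathbf 1_H$ and $\phi^\circ/R\to z'\mathbf 1_H$. Both functions are bounded by $2|w|$. By (B.3) and Pinsker's inequality, $\rho$ converges in total variation to the channel law with $t=t_*$ and $P$ along the first coordinate. Also $\int|w|^2d\nu\to0$, since $F\le\frac12(1-t_*^{-2})|w|^2$.

The laws $e^F\gamma/Z$ are uniformly sub-Gaussian and the relative entropy tends to zero. The entropy inequality therefore makes $|w|^2$ uniformly integrable under $\rho$. By (A.5), the Gram matrix of $(\phi,\phi^\circ/R)$ in $L^2(\mu)$ tends to $\operatorname{diag}(pt_*^2,p)$. Now use $R'^2=1+s\operatorname{dist}(\phi^\circ,\mathbb R\phi)^2$ and $sp=t_*^{-2}$. ∎

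**Proof of Theorem 4.2.** Define
$$\bar I_\infty(h)=\sup_{U\ni h}\liminf_{L\to\infty}\inf_U\bar I_L,$$
where $U$ ranges over open sets. This function is lower semicontinuous and satisfies assertion 1 and the bounds of Proposition 4.1. For constant $h$, the bias coordinate gives $I_L(h)\le h^2/2$, so $\bar I_L(h)\to-\infty$.

Let $h$ be non-constant. Choose depths $L_i\uparrow\infty$ and networks whose outputs tend to $h$ and whose costs are $cL_i+\bar I_\infty(h)+o(1)$. Along a subsequence, we show how to insert any number $L'\ge0$ of layers at extra cost at most $cL'+o(1)$, changing the output by $o(1)$. Both errors will be uniform in $L'$. Taking $L'=L-L_i$ for $L_i\le L<L_{i+1}$ then proves assertion 2.

*Step 1: a priori bounds.* By Lemma B.1, the slacks have bounded sum, $|v_\ell|\asymp M_\ell$, and $|a|\asymp M_L\asymp1$. By (B.3), the gains of the chords $v_\ell$ are bounded above and below. Hence the costs $\mathcal C_\ell$ are bounded.

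Put $R_\ell=\operatorname{dist}(0,\mathcal L_\ell)$ and $Y_\ell=R_\ell/\max(1,|v_\ell|)$ for $\ell\ge1$. By (B.2), $Y_{\ell+1}\le CY_\ell$. By Lemma B.2(2), there are $K,\xi>0$ such that $Y_{\ell+1}\le Y_\ell$ whenever $Y_\ell\ge K$ and $\xi_{\ell+1}\le\xi$. Only boundedly many slacks exceed $\xi$, and $Y_1\le C$. Thus

$$R_\ell\le C\max(1,|v_\ell|).\tag{B.4}$$

*Step 2: choosing the cut.* Divide the layers into blocks of length about $\sqrt L$. By Lemma B.1, on some block the sum of $\xi_{\ell+1}+\sum_x\zeta_\ell(x)^2$ tends to zero. Let $k$ be its last index. All points $u_k(x)$ are within $o(|v_k|)$ of $\mathcal L_k$, and $|v_{k-j}|/|v_k|\to1$ for each fixed $j$. Pass to a subsequence on which $|v_k|$ and each ratio $|u_{k-j}(x_-)|/|v_{k-j}|$ converge in $[0,\infty]$.

We will insert a ramp after layer $k$, with $i_0\to\infty$ slowly, ending in features $\tilde u$. After enlarging the two spaces to a common bounded dimension, we will find a linear map $Q$ with

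$$Q^\top Q=I+o(1),\qquad \max_x|Q\tilde u(x)-u_k(x)|=o(|v_k|).\tag{B.5}$$

This suffices. Replace $\mu_{k+1}$ by its image under $Q^\top$, and keep the later layers and the readout. The cost of that layer changes by
$$\tfrac12\int(|Q^\top w|^2-|w|^2)d\mu_{k+1}-\log|\det Q|=o(1).$$
The output changes by at most $(|a|M_L/M_k)\,o(|v_k|)=o(1)$. The ramp costs at most $cL'+o(1)$ by (A.6).

*Step 3: the case $|v_k|\to\infty$.* Put $y_j=\limsup R_{k-j}/|v_{k-j}|$, which is at most $C$ by (B.4). In the first alternative of Lemma B.2, $y_j=0$, and then $y_{j-1}=0$ by (B.2). In the second, $y_{j-1}\le y_j/t_*$. Hence $y_0=0$.

The features $u_k(x)$ are thus within $o(|v_k|)$ of a line through the origin. Their inner products are nonnegative, so
$$u_k(x)=f(x)e+o(|v_k|)$$
for some unit vector $e$ and some $f\ge0$.

A channel layer with $\bar u=e$ and $P=ee^\top$ maps $f(x)e$ exactly to $(1,0)+\sqrt G f(x)e'$, for a unit vector $e'$. Iterate this along an expanding ramp. At step $i$, the distance to the configuration on the ray is multiplied by at most $\sqrt{G_i}$ and then increased by at most one. The final distance is at most
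$$o(|v_k|)+\sum_i\alpha_i^{-1}\le o(|v_k|)+Ci_0.$$
Take $i_0=o(|v_k|)$, and let $Q$ be an isometry matching the final ray to the initial one. This proves (B.5).

*Step 4: the case of bounded $|v_k|$.* Since $R_\ell\ge1$, the first alternative of Lemma B.2 is impossible at each layer $k-j$. Thus $\bar\omega:=|v_k|/|u_k(x_-)|\to0$. Iterating the second alternative and using (B.4),
$$R_k^2\to R_*^2:=(1-t_*^{-2})^{-1}.$$

Let $f(x)=\langle v_k,u_k(x)\rangle/|v_k|$, so that $\|f\|_{u_k}=1$. Insert a contracting ramp, with $P$ along the current representer of $f$ and $\bar u$ the current feature of $x_-$.

Let $\omega_i$ be the quantity of Lemma A.4 after $i$ steps. As long as the preceding $\omega$'s sum to at most one, that lemma gives $\|f\|\le C/\alpha_i$, and hence $|\bar u|\ge\max(1,\alpha_i|f(x_-)|/C)$. Also $\mathrm w\le C\alpha_i|v_k|$ and $|u_k(x_-)|^2=R_k^2+f(x_-)^2$. Therefore

$$\omega_i\le C\min(\alpha_i,\bar\omega),\qquad\sum_i\omega_i\le Ci_0\sqrt{\bar\omega}.$$

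Taking $i_0=o(\bar\omega^{-1/2})$ closes the induction. The final representer $\tilde a$ satisfies $|\tilde a|\le1+o(1)$.

The whole ramp is $1$-Lipschitz. So $\tilde u(x)-\tilde u(x_-)$ has length at most $|f(x)-f(x_-)|+o(|v_k|)$, while its inner product with $\tilde a$ is $f(x)-f(x_-)$. Expanding a square gives $|\tilde a|\to1$ and

$$\tilde u(x)-\tilde u(x_-)=(f(x)-f(x_-))\,\tilde a+o(|v_k|).\tag{B.6}$$

Fix the parameter $\tau$ of the point of $\mathcal L_k$ nearest the origin, and follow $u^\circ=(1-\tau)u(x_-)+\tau u(x_+)$ along the ramp. Since $(1-\tau)f(x_-)+\tau f(x_+)=0$, we have $Pu^\circ=0$ at every step. Moreover, $\phi^\circ=\langle w,u^\circ\rangle\mathbf 1_H$ outside a double wedge of angle $O(\omega_i)$. By (A.5) and (B.1), each step maps $|u^\circ|^2$ to $1+(t_*^{-2}+o(1))|u^\circ|^2$, uniformly along the ramp. Since $t_*>1$, the final vector satisfies $|\tilde u^\circ|=R_*+o(1)$.

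Put $\tilde v=\tilde u(x_+)-\tilde u(x_-)$. By (B.6) and $\tilde u^\circ\perp\tilde a$, the pair $(\tilde u^\circ/R_k,\tilde v/|v_k|)$ is orthonormal up to $o(1)$. Let $Q$ map it to the corresponding orthonormal pair at layer $k$, and act isometrically between the orthogonal complements. Then $Q\tilde u(x_\pm)=u_k(x_\pm)$ exactly, and (B.6) gives (B.5). This proves assertion 2.

*Step 5: exact values on $S$.* Take optimal networks for the sequence $h_L$ just constructed. By Step 1, $|v_{L-1}|\asymp1$ and $R_{L-1}\le C$. Let $\tau$ be the nearest-point parameter at layer $L-1$. By (B.2),
$$|(1-\tau)h_L(x_-)+\tau h_L(x_+)|\le C|a|R_{L-1}\le C.$$
So $\tau$ is bounded, and hence so are all the features $u_{L-1}(x)$. Those of $S$ are uniformly separated, because $h$ is injective on $S$.

Distinct features are non-parallel, since their first coordinate is one. The functions $\sigma(\langle\cdot,u_{L-1}(x)\rangle)$, $x\in S$, therefore have distinct kink hyperplanes and are linearly independent. By compactness, their Gram matrix in $L^2(\gamma)$ is at least $I/C$.

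Let $K$ be $s$ times that Gram matrix on all of $\mathcal X$, and put $\eta=|h-h_L|$. If $\eta>0$, there is $g$ with $g=h-h_L$ on $S$ and $\|g\|_K\le C\eta$. Adding $\eta\gamma$ to $\nu_L$ costs $O(\eta)$ and replaces $\kappa^L$ by $\kappa^L+\eta K$. Since
$$\|h_L+g\|^2_{\kappa^L+\eta K}\le\|h_L\|_{\kappa^L}^2+\|g\|_K^2/\eta,$$
the sequence $h_L+g$ proves assertion 3. ∎

**Proof of Corollary 4.3.** Let $g$ be any interpolant, and choose $g_L\to g$ as in Theorem 4.2(3). Comparing objectives gives $\bar I_L(h_L)\le\bar I_L(g_L)\to\bar I_\infty(g)$, and shows that the training error is $O(L/\beta_L)$. By Proposition 4.1, the sequence $h_L$ is bounded. Every limit point $h$ interpolates and satisfies $\bar I_\infty(h)\le\bar I_\infty(g)$. ∎

### B.4 Proof of Theorem 4.4

First let $L<\infty$. Put $M=e^{r/(2\lambda)}$, fix $0<\varepsilon\le1/2$, and let $\Lambda=\log(1/\varepsilon)$. We encode each $h$ in the sublevel set, modulo constants and to accuracy $C\varepsilon M$, with $\varepsilon^{-C}\log(2N)$ bits. We may assume $\operatorname{osc}h\ge\varepsilon M$, so Lemma B.1 applies to an optimal network.

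*Step 1: removing the late layers.* Put $\hat u_\ell=(u_\ell-u_\ell(x_-))/M_\ell$ and $K=\lceil\Lambda/\varepsilon^2\rceil$. There are $k\le\min(K,L)$, a unit vector $e$ and a $CM$-Lipschitz function $\varphi:\mathbb R\to\mathbb R$ such that

$$\|h-\varphi(\langle e,\hat u_k\rangle)\|_N\le C\varepsilon M.\tag{B.7}$$

If $L\le K$, take $k=L$ and $e=a/|a|$. Otherwise Lemma B.1 gives $k<K$ with $\|\zeta_k\|_N\le C\varepsilon$. The map $\hat u_k(x)\mapsto h(x)$ is $CM$-Lipschitz. Extend it with the same constant, and restrict it to the line spanned by $e=v_k/|v_k|$.

*Step 2: choosing few anchors.* Consider the nondecreasing set function
$$\mathcal P(S)=\sum_{\ell\le k}\mathcal C_\ell(S)+|\Pi_ke|^2.$$
Applying (A.4) to restricted layers gives $\mathcal C_\ell-\mathcal C_\ell(\{x_+,x_-\})\le\xi_\ell$. Starting from $\{x_+,x_-\}$, the function $\mathcal P$ can therefore increase by at most $C\Lambda$. Add points for as long as some point increases it by more than $\delta=\varepsilon^2/\Lambda$. This stops with $|S|\le C\Lambda^2/\varepsilon^2$.

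For every $x$, Lemma A.3, Cauchy–Schwarz and Lemma B.1 give

$$\frac{|z_k(x)-T_k\cdots T_1(z_0(x))|}{M_k}\le C\sum_{\ell\le k}\sqrt{\delta_\ell}\,\zeta_{\ell-1}(x)\le C\sqrt{\delta\Lambda}=C\varepsilon.\tag{B.8}$$

The last term of $\mathcal P$ gives

$$|\langle e-\Pi_ke,\hat u_k(x)\rangle|\le C\sqrt\delta\le C\varepsilon.\tag{B.9}$$

*Step 3: encoding the maps.* Choose orthonormal bases of the spaces $E_\ell^S$, using a fixed rule at $\ell=0$. Define
$$\hat T_\ell(z)=\big(T_\ell(z_{\ell-1}(x_-)+M_{\ell-1}z)-z_\ell(x_-)\big)/M_\ell.$$
This map is $1$-Lipschitz and fixes the origin, so it preserves the bound $|z|\le2\sqrt s$. It has the form $\hat T_\ell(z)=(p,\sqrt{q-|p|^2})$, where

$$(p,q)=\int(\phi_z\mathbf e,\phi_z^2)\,d\mu_\ell^S,\qquad\phi_z=\sigma(b+\langle y,z\rangle)-\sigma(b).$$

Here $y=\sqrt s\,w/A_\ell$, $b=\sqrt s\langle w,z_{\ell-1}(x_-)\rangle/M_\ell$, and $\mathbf e(w)$ lists the $L^2$ components of the basis of $E^S_\ell$. By (A.2) and $1+\mathcal C_\ell\le CA_\ell^2$,
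$$\int(|y|^2+|\mathbf e|^2)\,d\mu_\ell^S\le U:=C|S|.$$

The integrand $(\phi_z\mathbf e,\phi_z^2)$ is $2$-homogeneous in $(y,b,\mathbf e)$. Reweighting by $|y|^2+|\mathbf e|^2$ and rescaling thus expresses $(p,q)$ as an expectation over triples with $|y|,|\mathbf e|\le\sqrt U$. Clipping $b$ to $|b|\le2\sqrt{sU}$ does not change $\phi_z$ for $|z|\le2\sqrt s$. The integrand is then bounded by $CU$.

Let $\chi=\varepsilon/K$, and fix any $N$ states in this ball. By a variance calculation, some average over $\lceil U^2/\chi^4\rceil$ triples approximates $(p,q)$ on these states with root-mean-square error $C\chi^2$. This remains true after rounding the triples to a net of mesh $\chi^2/U$.

From the approximate pair $(\check p,\check q)$, form $(\check p,\sqrt{(\check q-|\check p|^2)_+})$ and project it onto the ball. Its distance to $\hat T_\ell(z)$ is at most $C|(\check p,\check q)-(p,q)|^{1/2}$. The root-mean-square error is therefore at most $C\chi$.

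Do this successively for $\ell=1,\dots,k$, each time on the approximate states already constructed. The exact maps are $1$-Lipschitz, so the total error is at most $Ck\chi\le C\varepsilon$.

*Step 4: counting.* The set $S$ and the point $x_-$ determine the initial states and require $C|S|\log(2N)$ bits. The integer $k$, the dimensions, the rounded triples and an $\varepsilon$-approximation of $\Pi_ke$ require $\varepsilon^{-C}$ bits. Approximating $\varphi/M$ on a bounded interval, modulo a constant, requires $C/\varepsilon$ bits. By (B.7)–(B.9), this description has accuracy $C\varepsilon M$. Take $\varepsilon=\eta/(CM)$.

For $L=\infty$, Theorem 4.2(2) approximates any finite subset of $\{\bar I_\infty\le r\}$ by a subset of $\{\bar I_L\le r+1\}$ at one common finite depth. The bound on packing numbers, and hence on covering numbers, passes to the limit. ∎

### B.5 Proof of Theorem 4.5

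Comparison with $f$ shows that every MAP predictor has $\bar I_L(h)\le r:=C\log B$ and mean training error at most $\varepsilon/2$. It therefore belongs to
$$\mathcal G=\{h:\bar I_L(h)\le r,\ \min_{\mathcal X}|h-f|\le1\}.$$
This class does not depend on which points are used for training. By Proposition 4.1, its members satisfy $|h-f|\le U:=B^C$ on $\mathcal X$. By Theorem 4.4, it has an internal $\varepsilon/(16U)$-net in $\|\cdot\|_{2m}$ of log-cardinality at most $(B/\varepsilon)^C\log(4m)$.

Condition on the unordered pairs $\{x_i,x_{m+i}\}$. For a fixed net element, the difference between test and training error is an average of $m$ independent symmetric variables bounded by $U^2$. By Hoeffding's inequality, it exceeds $\varepsilon/4$ with probability at most $\exp(-m\varepsilon^2/(32U^4))$. Passing from the net to $\mathcal G$ changes this difference by at most $\varepsilon/4$. A union bound completes the proof. ∎

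## C Critical and supercritical variance: proof of Theorem 4.6

Constants may now depend on the fixed inputs and labels. Take an optimal feature network for $h_L$, and use the training set $S$ as anchors. Then $\mathcal C_\ell(S)=\mathcal C_\ell$ and $a\in E_L^S$. Otherwise, restricting and re-extending the network would preserve the training outputs at lower cost. By Lemma A.3, $z_\ell(x)=T_\ell(z_{\ell-1}(x))$ exactly.

Extend the labels to a fixed $y\in\mathbb R^{\mathcal X}$. The minimum of (2.2) is at most $I_L(y)$. We show below that $I_L(y)\to0$, which gives convergence on $S$.

**The Gaussian recursion.** For features $u_i,u_j$, write $q_i=|u_i|^2$ and $D_{ij}=|u_i-u_j|^2$, and let $\theta$ be their angle. A superscript $+$ denotes the next layer. The arc-cosine formula for the layer $(\gamma,0)$ reads

$$q_i^+=1+\frac s2q_i,\qquad D_{ij}^+=\frac s2\Psi(q_i,q_j,D_{ij}),\qquad \Psi=D-\frac2\pi\sqrt{q_iq_j}\,(\sin\theta-\theta\cos\theta).$$

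For the NNGP on the sphere, all $q_i$ equal a common $q_\ell$, and the angles decrease to zero. Expanding at $\theta=0$ gives the following.

- If $s>2$, then $1/\theta^+=(1+O(1/q_\ell))/\theta+(1+o(1))/(3\pi)$. Hence $D_{ij}\sim D_\ell:=9\pi^2q_\ell/\ell^2$, with $q_\ell\asymp(s/2)^\ell$.
- If $s=2$, then $q_\ell=\ell+3$ and $D_{ij}^{-1/2}$ has increments $(1+o(1))/(3\pi\sqrt\ell)$. Hence $D_{ij}\sim D_\ell:=9\pi^2/(4\ell)$.

In both cases the NNGP kernel equals

$$(q_\ell-D_\ell/2)\mathbf 1\mathbf 1^\top+\tfrac12D_\ell(I+o(1)).\tag{C.1}$$

### C.1 The case $s>2$

By (C.1), $I_L(y)\le C/D_L$. Thus $|a|^2\le C/D_L$, and all layer costs are exponentially small in $L$.

Couple each layer with $(\gamma,0)$ by Talagrand's inequality, as in Lemma A.3. The largest distance $\Delta_\ell$ between corresponding features of the two networks satisfies
$$\Delta_\ell\le\sqrt{s/2}\,\Delta_{\ell-1}+\sqrt{2s\mathcal C_\ell}\,(\sqrt{q_{\ell-1}}+\Delta_{\ell-1}).$$
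So $\Delta_L/\sqrt{q_L}$ is exponentially small, and $\kappa^L$ also has the form (C.1).

Write $a=\sum_{i\in S}a_iu_L(i)$. Then $|a_i|\le C/D_L$. For $x,x'\notin S$,
$$h_L(x)-h_L(x')=\sum_{i\in S}a_i\big(\kappa^L(x,i)-\kappa^L(x',i)\big)=o(1).$$

### C.2 The case $s=2$

*Step 1: memorization is cheap.* Use $\lceil L/100\rceil$ Gaussian layers. By (C.1), at this point $\|y\|_u^2\le CL$ and $\omega\le C/L$.

For the remaining $L'$ layers, use rank-two channels with $G=L^{2/L'}$. Take $\bar u$ to be the feature of a fixed input, and let $P$ fix both $\bar u$ and the representer of $y$. By (A.5), $|\bar u|$ grows by a factor at least $\sqrt G$, so $\omega$ does not increase. Lemma A.4 gives $\|y\|_{u_L}^2\le C/L$.

Writing $t^2=1+z$, we have $G=1+\frac32z+O(z^2)$ and $\mathcal C=\frac38z^2+O(z^3)$. Each channel therefore costs $(\frac16+o(1))(\log G)^2$. For large $L$,

$$\sum_\ell\mathcal C_\ell+\tfrac12|a|^2\le I_L(y)\le0.7\,\frac{\log^2L}L,\tag{C.2}$$

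where the left side refers to the optimal network for $h_L$.

*Step 2: amplification is limited.* Apply Lemma A.2 with $\theta=0$ and $(1-t^{-2})/4=b:=\log L/(2L)$. Every gain at layer $\ell$ satisfies
$$\log G\le G-1\le\mathcal C_\ell/b+\tfrac52b+O(b^2).$$
By (C.2), these positive bounds sum to at most $(2.65+o(1))\log L$. Also $|a|\le L^{-1/2+o(1)}$. Fix $x,x'\notin S$ and put $e_\ell=|z_\ell(x)-z_\ell(x')|$. For large $L$ and every $\ell$,

$$|h_L(x)-h_L(x')|\le L^{0.83}e_\ell.\tag{C.3}$$

*Step 3: the early layers stay close to the NNGP.* Suppose $F$ is continuous and $2$-homogeneous, with $|F(w)|\le|\langle w,v\rangle|(|\langle w,v'\rangle|+|\langle w,v''\rangle|)$. Then $F$ is sub-exponential under $\gamma$. Applying (A.1) to small multiples of $\pm F$ gives, for $\mathcal C\le1$,

$$\Big|\int F\,d\mu-\int F\,d\gamma\Big|\le C\sqrt{\mathcal C}\,|v|(|v'|+|v''|).\tag{C.4}$$

Put $\varepsilon_\ell=\sqrt{\mathcal C_{\ell+1}}$ and $\ell_1=\lfloor L^{0.98}\rfloor$. By (C.2), $\sum_{\ell\le\ell_1}\varepsilon_\ell=o(1)$. By (C.4),

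$$q_i^+=q_i+1+O(\varepsilon_\ell q_i),\qquad D_{ij}^+=\Psi+O(\varepsilon_\ell D_{ij}),$$
$$(q_i-q_j)^+=q_i-q_j+O\Big(\varepsilon_\ell\sqrt{(q_i+q_j)D_{ij}}\Big).$$

The first relation gives $q_i=(\ell+3)(1+o(1))$, uniformly for $\ell\le\ell_1$. Fix a small $\eta$, and then a large $\ell_0$. We claim that for large $L$ and $\ell_0\le\ell\le\ell_1$,

$$q_i-q_j=o(1),\qquad D_{ij}=\frac{9\pi^2}{4\ell}(1+O(\eta)),\qquad\theta=\frac{3\pi}{2\ell}(1+O(\eta)).\tag{C.5}$$

At the fixed layer $\ell_0$, this follows from convergence to the NNGP. As long as $1\le\ell D_{ij}\le100$, the differences $q_i-q_j$ remain $o(1)$. Consequently $\ell\theta^2=D_{ij}(1+O(\eta))$, and
$$(D_{ij}^+)^{-1/2}=(1+O(\varepsilon_\ell))D_{ij}^{-1/2}+\frac{1+O(\eta)}{3\pi\sqrt\ell}.$$
Summation proves (C.5) and closes the induction.

*Step 4: test inputs are forgotten.* Put
$$X_\ell=\ell\max_{i\in S}|D_{xi}-D_{x'i}|,\qquad Q_\ell=|q_x-q_{x'}|.$$
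We first show that, in the range of (C.5),

$$\sqrt\ell\,e_\ell\le C(X_\ell+Q_\ell).\tag{C.6}$$

Label one training input $1$. By (C.5), the vectors $u_1/\sqrt\ell$ and $\sqrt\ell(u_i-u_1)$, $i\in\mathcal X\setminus\{1\}$, have a uniformly well-conditioned Gram matrix. Write the two states as $(p,b)$ and $(p',b')$. Polarization gives, for $i\in S$,
$$|\langle p-p',u_i-u_1\rangle|\le X_\ell/\ell,\qquad|\langle p-p',u_1\rangle|\le Q_\ell+X_\ell/\ell.$$
This bounds $|p-p'|$ as required. The conditioning also gives $b,b'\ge1/(C\sqrt\ell)$. Together with $b^2=D_{x1}-|p-u_1|^2$ and its analogue for $b'$, this proves (C.6).

Differentiation gives
$$\partial_D\Psi=1-\theta/\pi,\qquad\partial_{q_i}\Psi=\big(\theta-\sqrt{q_j/q_i}\,\sin\theta\big)/\pi.$$
In the region (C.5), with $\eta$ small, we have $0\le\partial_D\Psi\le1-1.49/\ell$ and $|\partial_{q_i}\Psi|\le C/\ell^2$.

Both states pass through the same layer $\mu^S_{\ell+1}$. Apply (C.4) to the differences of the integrands defining $D_{xi}^+,D_{x'i}^+$ and $q_x^+,q_{x'}^+$. The errors are $O(\varepsilon_\ell e_\ell/\sqrt\ell)$ and $O(\varepsilon_\ell e_\ell\sqrt\ell)$, respectively. With (C.6),

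$$X_{\ell+1}\le\Big(1-\frac{0.49}\ell\Big)X_\ell+\frac C\ell Q_\ell+C\varepsilon_\ell(X_\ell+Q_\ell),\qquad Q_{\ell+1}\le Q_\ell+C\varepsilon_\ell(X_\ell+Q_\ell).$$

Let $Q^*=\max_{\ell_0\le\ell\le\ell_1}Q_\ell$. The first recursion gives $X_\ell\le C\ell^{-0.49}+CQ^*$. The input norms are equal, so $Q_{\ell_0}\le CL^{-1/2}\log L$. The second recursion, Cauchy–Schwarz and (C.2) now give

$$Q^*\le Q_{\ell_0}+C\sum_{\ell=\ell_0}^{\ell_1}\varepsilon_\ell\ell^{-0.49}+o(Q^*)\le CL^{-0.49}+o(Q^*).$$

Thus $e_{\ell_1}\le C\ell_1^{-0.99}\le CL^{-0.97}$. By (C.3), $|h_L(x)-h_L(x')|\le CL^{-0.14}$, which tends to zero. ∎
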